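# Trading Preprocessing Randomness for Communication in Distributed Least Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The RDMM method of Candès, Jiang and Pilanci randomly transforms the rows of an $n\times d$ least squares problem before splitting them among workers, which removes the condition number from the convergence rate. We determine how far the randomness in this step can be reduced. Suppose the transform is drawn from a fixed list of $R$ candidates, the number of workers is fixed, $n/d$ exceeds a large constant, and each worker may store a small constant fraction more than its share of rows. For polylogarithmically many rounds and a sufficiently large polynomial condition number, the optimal communication is $d+d^2/R^2$ bits, up to polylogarithmic factors. Each random bit thus divides the cost by four, until about $\frac12\log_2 d$ bits have been spent. The lower bound holds for arbitrary protocols. The upper bound uses a non-explicit list and a new randomized solver, which takes $O(\log(d/\varepsilon))$ rounds at any condition number, even when every local Hessian is singular. In contrast, the stable decompositions on which RDMM relies need $\log_2 d+O(1)$ random bits at constant distortion and failure probability, twice as many.

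## 1. Introduction

Consider minimizing $f(x)=\frac12\|Ax-b\|^2$, with $A\in\mathbb R^{n\times d}$, on $N$ workers. If the rows are split in a fixed way, the usual route to a rate independent of conditioning is to communicate a $d\times d$ preconditioner. Candès, Jiang and Pilanci propose another. Their method, RDMM, gives worker $i$ the pair $(S_iA,S_ib)$, where the $S_i$ are the row blocks of a randomized Hadamard matrix. Each local Hessian then approximates a multiple of $A^\top A$, so exchanging vectors is enough.

The saving is paid for with randomness, since a fixed orthogonal transform can be undone by the choice of $A$. RDMM uses $n$ random signs. We ask what can be achieved when the preprocessing has only $R$ possible outcomes. The answer also bounds how many encoded copies must be stored if the preprocessing is to be deterministic, so that the data may depend on it.

For fixed $N$ and a small storage overhead, we prove the following.

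- Every protocol with polylogarithmically many rounds sends $\tilde\Omega(d+d^2/R^2)$ bits on some polynomially conditioned input (Theorem 1).
- A suitable preprocessing and solver attain this bound (Theorem 4).
- The stability hypothesis of RDMM requires $R=\Theta(d)$ (Theorem 3), although nearly linear communication is already possible at $R=\sqrt d$.

The square has a simple source. An adversary can spoil about $d/R$ directions for every outcome, and a well-chosen list allows no more on average. Sending those directions would cost $d^2/R$ numbers. We show that a sketch of their Gram matrix is enough.

## 2. Related Work

For arbitrary row partitions, Vempala et al. (2020) and Ghadiri et al. (2024) give regression protocols whose cost has a $d^2$ term. Arjevani & Shamir (2015) prove round lower bounds under a span assumption, and an $\Omega(d^2)$ bound for unrestricted one-round protocols. Dagan et al. (2019) prove quadratic space bounds for streaming regression. Our lower bound uses a Gaussian form of pointer chasing, organized like the argument of Nisan & Wigderson (1993). Langberg et al. (2019) analyze matrix–vector chains over $\mathbb F_2$ by a related entropy argument.

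The optimal number of rows in an oblivious subspace embedding is known (Nelson & Nguyen, 2014); see Yang (2026) and Heidary (2026) for recent fast and sparse constructions. Short seeds have been studied for Johnson–Lindenstrauss maps (Kane et al., 2011). Theorem 3 is a subspace analogue of the sharp seed bounds for samplers and extractors (Canetti et al., 1995; Radhakrishnan & Ta-Shma, 2000). Closest to our lists are subspace designs (Guruswami & Xing, 2013) and lossy rank condensers (Forbes & Guruswami, 2015), which bound the dimension lost to kernels. Proposition 2 also counts directions that are merely distorted. Its proof adapts a symmetrization of Schechtman (2006).

Our solver preconditions a wide constraint matrix by sketching, as in Meng et al. (2014), and uses the saddle point estimate of Brezzi (1974). We know of no earlier tradeoff between the seed length of the preprocessing and the communication of the solver.

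## 3. Communication Lower Bound

**Definition 1.** A *decomposition* is a tuple $(S_1,\dots,S_N)$ with $\sum_iS_i^\top S_i=I_n$. It has *storage* $m$ if every $S_i$ has at most $m$ rows. A *library* of size $R$ is a list of $R$ decompositions, fixed before the data. The preprocessing draws a seed $q\in[R]$ uniformly, which costs $\log_2R$ random bits, and gives $(S_i^qA,S_i^qb)$ to worker $i$.

A protocol knows $q$ and has unlimited local computation. It may use free public coins, which do not affect the preprocessing. In each round, every worker broadcasts a prefix-free binary message that may depend on its data and on earlier rounds. A master holding no data then outputs $\hat x$. The protocol is a *$(\kappa,\varepsilon)$-solver* if
$$\Pr\big[\|A(\hat x-x^*)\|\le\varepsilon\big]\ge 2/3$$
whenever $\|b\|\le1$ and the singular values of $A$ lie in $[1/\kappa,1]$. The probability is over the seed and the coins. The event is the same as $f(\hat x)-f(x^*)\le\varepsilon^2/2$.

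Throughout, $d,N\ge2$ and $\varepsilon\le1/4$. Logarithms are natural unless marked, and $c,C$ are positive constants.

**Theorem 1** (Cost of a Short Seed). *Take any library of size $R$ whose storage satisfies $\lceil N/2\rceil m\le n-d$, and let $\kappa\ge d^{23}$. If a $(\kappa,\varepsilon)$-solver uses $T\ge1$ rounds and at most $B$ bits in total, then*
$$B\ \ge\ \max\left\{d-1,\ \frac1{T+1}\left\lfloor\frac{d-1}{R\,(T+1)^2}\right\rfloor^2\right\}.$$

The storage hypothesis holds whenever $m\le\frac54n/N$ and $n\ge6d$, so it covers the orthogonal splittings of RDMM.

The proof is in Appendix A.1. We divide the workers into two groups and reserve $d/R$ variables for each seed. These variables satisfy a chain of equations $x_t=G_tx_{t-1}$. We place the equations in $\mathbb R^n$ so that, under that seed, the two groups see alternate links. All chains start from one shared variable, so a solver cannot ignore the chain that is hard for its seed.

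## 4. Short Seeds For Quadratic Loss

### 4.1. Preprocessing From a Library

Let $U$ be an orthonormal basis of the range of $A$. A decomposition is *$\delta$-stable* for $A$ if
$$(1-\delta)I\preceq N\,U^\top S_i^\top S_iU\preceq(1+\delta)I\qquad\text{for all } i.$$
This is the definition of Candès, Jiang and Pilanci, with the factor $N$ that is needed for the blocks to sum to the identity.

To measure partial failure, let the *defect* $\operatorname{def}_\delta(X)$ be the number of eigenvalues of $X^\top X$ outside $[1-\delta,1+\delta]$.

**Proposition 2** (Bounded Total Defect). *There is an absolute constant $C_0$ with the following property. Let $0<\delta\le1/2$ and $C_0(d+\log(nR))/\delta^2\le m\le n$. Then there are orthogonal $n\times n$ matrices $Q^1,\dots,Q^R$ such that every $n\times d$ matrix $U$ with orthonormal columns satisfies*
$$\sum_{q=1}^R\ \sum_{i=1}^{\lfloor n/m\rfloor}\operatorname{def}_\delta\Big(\sqrt{n/m}\;Q_i^qU\Big)\ \le\ C_0\,\frac{nd}{m\delta^2},$$
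*where $Q^q_i$ is the $i$th block of $m$ consecutive rows of $Q^q$.*

The right side does not grow with $R$, so an adversary must spread a fixed budget over all seeds. The proof, by chaining over subspaces, is in Appendix A.2.

Call a library *$(\delta,\eta)$-stable* if, for every $A$ of rank $d$, at most $\eta R$ of its decompositions fail to be $\delta$-stable.

**Theorem 3** (Seed Length of Stable Decompositions). *Let $0<\delta\le1/2$ and $0<\eta\le1/10$. There are absolute constants $c,C$ such that:*

*(a) Every $(\delta,\eta)$-stable library with storage $m\le5n/8$ has $R\ge c\,nd/(m\eta\delta^2)$.*

*(b) If $m=n/N$ is an integer and $m\ge C(d+\log(n/\eta))/\delta^2$, there is a $(\delta,\eta)$-stable library with storage $m$ and $R\le C\,nd/(m\eta\delta^2)$.*

In the range of (b), the hypothesis of RDMM therefore costs $\log_2\big(Nd/(\eta\delta^2)\big)+O(1)$ random bits. The proof is in Appendix A.3.

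Small libraries can fail completely. If $NR\le d$ and $m<n$, the range of $A$ can contain a kernel vector of every $S_i^q$. Every local Hessian is then singular under every seed, and the primal update of RDMM is undefined.

### 4.2. Distributed Computation With a Shared Block

Fix $N$ and a storage overhead $\alpha\in(0,1/4]$. Constants in this subsection may depend on both. Put
$$m_0=\lfloor\alpha n/(2N)\rfloor,\qquad\beta=2n/m_0,\qquad k=\min\{d,\lceil20C_0\beta d/R\rceil\}.$$
Apply Proposition 2 with block size $m_0$ and $\delta=1/2$. For each seed, let $Q_{\rm sh}$ be the first $m_0$ rows of $Q^q$. Split the other rows as evenly as possible into $Q_{(1)},\dots,Q_{(N)}$, and set
$$S_i=\begin{bmatrix}Q_{\rm sh}/\sqrt N\\ Q_{(i)}\end{bmatrix}.\tag{1}$$
This is a decomposition with storage $(1+\alpha)n/N$.

All workers can form the same matrix $H=A^\top Q_{\rm sh}^\top Q_{\rm sh}A+\kappa^{-2}I$, so they can pass to the variable $y=H^{1/2}x$ without communicating. For most seeds, $H$ underestimates $A^\top A$ badly in at most $k$ directions. Worker $i$ computes a singular value decomposition of $S_iAH^{-1/2}$ and rotates its rows by an orthogonal $O_i$, so that
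$$O_iS_i\,[\,AH^{-1/2},\ b\,]=\begin{bmatrix}P_i&p_i\\F_i&h_i\end{bmatrix}.\tag{2}$$
Here the $k$ rows of $P_i$ carry the $k$ largest singular values.

Stack these blocks over the workers into $P,p,F,h$. Introduce $u=Py$ and $z=(y,u)$. The least squares problem becomes
$$\text{minimize }\ \tfrac12z^\top Dz-g^\top z\quad\text{subject to }\ Ez=0,\tag{3}$$
where
$$D=\operatorname{diag}(F^\top F,I),\qquad g=(F^\top h,p),\qquad E=[\,P,\ -I\,].$$

All the ill-conditioning now lies in the $Nk$ constraints. Draw $\Omega\in\mathbb R^{d\times\ell}$ with independent $\mathcal N(0,1/\ell)$ entries, where $\ell=CNk$, and define
$$\bar\Omega=\operatorname{diag}(\Omega,I),\qquad K=I+(P\Omega)(P\Omega)^\top,\qquad \hat E=K^{-1/2}E,\qquad M=\begin{bmatrix}D&\hat E^\top\\ \hat E&0\end{bmatrix}.$$

---

**Algorithm 1** Shared-Block Solver ($N$ Workers)

**Input:** Batches $\{S_iA,S_ib\}$ from (1), bound $\kappa$, stepsize $\mu=(N\beta+2)^{-2}$.

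1. Each worker computes $H$ and (2).
2. Draw $\Omega$ from the public coins. Worker $i$ broadcasts $P_i\Omega$, $p_i$ and $F_i^\top h_i$.
3. Starting from $\xi=(z,\lambda)=0$, repeat $C\log(d/\varepsilon)$ times: $\ \xi\leftarrow\xi-\mu M\big(M\xi-(g,0)\big)$.
4. Set $(y,u)=z-\bar\Omega(E\bar\Omega)^\top K^{-1}Ez$.

**Output:** Worker 1 broadcasts $\hat x=H^{-1/2}y$.

---

**Theorem 4** (Matching Upper Bound). *Fix $N$ and $\alpha\in(0,1/4]$, and let $n\ge Cd$ and $1\le R\le d$. With the library (1), Algorithm 1 is a $(\kappa,\varepsilon)$-solver for every $\kappa\ge1$. It uses $O(\log(d/\varepsilon))$ rounds and broadcasts*
$$O\big(d^2/R^2+d\log(d/\varepsilon)\big)$$
*numbers, each of $O(\log(d\kappa/\varepsilon))$ bits. The constants depend only on $N$ and $\alpha$.*

The analysis in Appendix A.4 shows that $M$ has bounded condition number. Step 4 then restores the constraint exactly. Without it, a small violation of $u=Py$ could be amplified by a factor of order $\kappa$.

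The only matrices sent are the $k\times\ell$ blocks $P_i\Omega$, which make $E\bar\Omega$ and $K$ public. A product of $M$ with a public vector $(y,u,\lambda)$ takes one round: worker $i$ sends $P_iy$ and $F_i^\top F_iy+P_i^\top(K^{-1/2}\lambda)_i$.

Theorems 1 and 4 together give the tradeoff.

**Corollary 1** (Optimal Tradeoff). *Take $N,\alpha,n,R$ as in Theorem 4, with $d^{23}\le\kappa\le\operatorname{poly}(d)$ and $1/\varepsilon\le\operatorname{poly}(d)$. Allow storage $(1+\alpha)n/N$ and $T$ rounds, where $C\log(d/\varepsilon)\le T\le\operatorname{polylog}(d)$. The least communication over all libraries of size $R$ and all $(\kappa,\varepsilon)$-solvers is $d+d^2/R^2$ bits, up to factors polylogarithmic in $d$.*

Storing the whole library makes the preprocessing deterministic.

**Corollary 2** (Deterministic Preprocessing). *Under the hypotheses of Theorem 4, there is a single decomposition with $NR$ workers and storage $(1+\alpha)n/N$ that has a $(\kappa,\varepsilon)$-solver with the costs stated there.*

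Indeed, the matrices $S_i^q/\sqrt R$ form one decomposition, and the solver can choose $q$ with its own coins. Thus $\lceil\sqrt d\,\rceil$ encoded copies give nearly linear communication, even for data chosen with full knowledge of the encoding.

## 5. Discussion

In the setting of Corollary 1, nearly linear communication needs $(\frac12+o(1))\log_2d$ random bits in the preprocessing, and this many suffice. A method that requires a stable decomposition needs twice as many.

Several questions remain open. Our libraries are obtained probabilistically and come with no fast multiplication. We have not optimized the dependence on $N$ or $T$. The upper bound needs $\alpha>0$: with no overhead, Theorem 1 still applies, but we only show that $\log_2d+O(1)$ bits give stability. Finally, Theorem 1 does not cover the heavily overlapping storage of Corollary 2, so we do not claim that $\sqrt d$ copies are optimal there.

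## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Brezzi, F. On the existence, uniqueness and approximation of saddle-point problems arising from Lagrangian multipliers. *RAIRO*, 1974.

Candès, E., Jiang, Q., and Pilanci, M. Randomized alternating direction methods for efficient distributed optimization. Manuscript.

Canetti, R., Even, G., and Goldreich, O. Lower bounds for sampling algorithms for estimating the average. *Inf. Process. Lett.*, 1995.

Dagan, Y., Kur, G., and Shamir, O. Space lower bounds for linear prediction in the streaming model. *COLT*, 2019.

Forbes, M. and Guruswami, V. Dimension expanders via rank condensers. *RANDOM*, 2015.

Ghadiri, M., Lee, Y. T., Padmanabhan, S., Swartworth, W., Woodruff, D., and Ye, G. Improving the bit complexity of communication for distributed convex optimization. arXiv:2403.19146, 2024.

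Guruswami, V. and Xing, C. List decoding Reed–Solomon, algebraic-geometric, and Gabidulin subcodes up to the Singleton bound. *STOC*, 2013.

Heidary, D. SparseStack is an optimal oblivious subspace embedding. arXiv:2609.02978, 2026.

Kane, D., Meka, R., and Nelson, J. Almost optimal explicit Johnson–Lindenstrauss families. *RANDOM*, 2011.

Langberg, M., Li, S., Mani Jayaraman, S. V., and Rudra, A. Topology dependent bounds for FAQs. *PODS*, 2019.

Meckes, E. *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, 2019.

Meng, X., Saunders, M., and Mahoney, M. LSRN: A parallel iterative solver for strongly over- or underdetermined systems. *SIAM J. Sci. Comput.*, 2014.

Nelson, J. and Nguyen, H. Lower bounds for oblivious subspace embeddings. *ICALP*, 2014.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

Radhakrishnan, J. and Ta-Shma, A. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 2000.

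Schechtman, G. Two observations regarding embedding subsets of Euclidean spaces in normed spaces. *Adv. Math.*, 2006.

Vempala, S., Wang, R., and Woodruff, D. The communication complexity of optimization. *SODA*, 2020.

Vershynin, R. *High-Dimensional Probability*. Cambridge, 2018.

Yang, Y. Subspace embeddings with the rerandomized SRHT. arXiv:2609.13946, 2026.

## A. Missing Proofs

### A.1. Proof of Theorem 1

We write $I$ for mutual information and $h$ for differential entropy, both in nats.

**Lemma 5.** *Let $L,r\ge2$ and $w=rL$. Let $G_1\in\mathbb R^{w\times1}$ and $G_2,\dots,G_L\in\mathbb R^{w\times w}$ have independent $\mathcal N(0,1/w)$ entries, and let $u_t$ be the unit vector along $G_t\cdots G_1$. One player holds the odd-indexed matrices and another holds the even-indexed ones. If a deterministic protocol has $L-1$ simultaneous rounds and at most $B\le r^2/L$ bits, its transcript $\Pi$ satisfies*
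$$I(u_L;\Pi)\le e\,w(\log w+2).$$

*Proof.* Let $\mathcal F_t$ consist of the first $t-1$ rounds together with $u_1,\dots,u_{t-1}$. Put $\Delta_t=I(u_t;\mathcal F_t)$, so that $\Delta_1=0$. The variable $\mathcal F_t$ is the transcript of a protocol in which the holder of $G_s$ also announces $u_s$ in round $s$. Hence the two inputs are independent given $\mathcal F_t$.

Fix $t<L$, and write $u=u_t$ and $G=G_{t+1}$. Let $a$ and $a'$ be the round-$t$ messages of the holders of $G_t$ and $G$, respectively. Put $Y=(\mathcal F_t,a')$. Given $\mathcal F_t$, the pair $(u,a)$ is independent of $(G,a')$. Therefore $I(u;Y)=\Delta_t$, and $G$ is independent of $(u,a)$ given $Y$. Also $I(G;Y)\le B$, because $G$ is independent of $u_1,\dots,u_{t-1}$ and the rest of $Y$ has entropy at most $B$.

Unconditionally $Gu\sim\mathcal N(0,I/w)$, which has entropy $h_0=\frac w2\log(2\pi e/w)$. By data processing,
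$$\Delta_{t+1}\le I(Gu;u,a,Y)=h_0-h(Gu\mid u,Y).\tag{4}$$

Given $Y$, draw $r$ independent copies of $u$, independently of $G$, and make them the columns of $V$. Let $\rho_j$ be the distance from the $j$th column to the span of the earlier ones. By induction $\Delta_t<\infty$, so the conditional law of $u$ has a density and $\rho_j>0$ almost surely. Let $Z$ be the Gram–Schmidt orthonormalization of $V$. Subadditivity and a linear change of variables give
$$r\,h(Gu\mid u,Y)\ \ge\ h(GV\mid V,Y)=h(GZ\mid V,Y)+w\sum_{j=1}^r\mathbb E\log\rho_j.\tag{5}$$
We bound the two terms on the right.

*The entropy term.* The law of $G$ given $(V,Y)$ has average relative entropy $I(G;Y)\le B$ from its Gaussian prior. For fixed $Z$, the map $G\mapsto GZ$ sends that prior to the $w\times r$ Gaussian law. With $s=\mathbb E\|GZ\|_F^2/r$, data processing gives
$$rh_0-h(GZ\mid V,Y)+\tfrac{wr}2(s-1)\le B.$$
The Gaussian maximum entropy bound gives $h(GZ\mid V,Y)\le rh_0+\frac{wr}2\log s$. Hence $\frac{wr}2(s-1-\log s)\le B$. Since $s-1-\log s\ge(1-s)^2/2$ for $s\le1$, we obtain $\frac{wr}2(1-s)\le\sqrt{Bwr}$. Therefore
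$$rh_0-h(GZ\mid V,Y)\le B+\sqrt{Bwr}\le2r^2.\tag{6}$$

*The distances.* Let $\rho$ be the distance from a uniform unit vector to a fixed subspace of dimension $i$, where $1\le i<r$. Then $\rho^2\sim\operatorname{Beta}(\frac{w-i}2,\frac i2)$, so
$$\mathbb E\rho^{-(w-r)}\le\mathbb E\rho^{-(w-i-1)}=\frac{\Gamma(\frac12)\,\Gamma(\frac w2)}{\Gamma(\frac{i+1}2)\,\Gamma(\frac{w-i}2)}\le2(w/2)^{i/2}\le w^r.$$
The same final bound is trivial for $i=0$. The vector $u$ is unconditionally uniform, so its law given $Y$ has average relative entropy $\Delta_t$ from the uniform law. Apply the Donsker–Varadhan inequality conditionally on $Y$ and the earlier columns. This gives
$$(w-r)\,\mathbb E\log(1/\rho_j)\le\Delta_t+r\log w.\tag{7}$$

Combining (4)–(7), and using $w/(w-r)=L/(L-1)$, we get
$$\Delta_{t+1}\le\frac L{L-1}\big(\Delta_t+r(\log w+2)\big).$$
Since $(L/(L-1))^{L-1}\le e$, it follows that $I(u_L;\Pi)\le\Delta_L\le eLr(\log w+2)$. ∎

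*Proof of Theorem 1.* For the first term, take $A=[I_d;0]$ and $b=Ax$. Let $x$ be uniform on a set of $2^d$ points of the unit ball with pairwise distances above $1/2$; such a set exists by a volume argument. For a fixed seed and fixed coins there are at most $2^B$ outputs, and each is within $1/4$ of at most one point. Thus $2^B\ge\frac23\,2^d$, so $B\ge d-1$.

For the second term, put
$$L=T+1,\qquad r=\lfloor(d-1)/(RL^2)\rfloor,\qquad w=rL.$$
We may assume $r^2/L>d-1$, which forces $r\ge2$ and $d\ge34$. Suppose that $B<r^2/L$.

*The instance.* Split $x\in\mathbb R^d$ into a first coordinate $\theta$, blocks $x_{q,t}\in\mathbb R^w$ for $q\in[R]$ and $t\in[L]$, and unused coordinates. Write $x_{q,0}=\theta$. For every $q$, draw an independent chain $G_{q,1},\dots,G_{q,L}$ as in Lemma 5, and put $v_q=G_{q,L}\cdots G_{q,1}$. Define the nilpotent matrix $\mathcal G$ by $(\mathcal Gx)_{q,t}=G_{q,t}x_{q,t-1}$, with all other rows zero.

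Divide the workers into an odd group and an even group, each of size at most $\lceil N/2\rceil$. Under any seed, the matrices of either group have a common kernel of dimension at least $d$. We can therefore choose, one column at a time, a matrix $W\in\mathbb R^{n\times d}$ with orthonormal columns and the following property. Under seed $q$, the columns indexed by $(q,t)$ lie in the even group's kernel when $t$ is odd, and in the odd group's kernel when $t$ is even. Set
$$A=d^{-21}\,W\operatorname{diag}(1,d^{20},\dots,d^{20})\,(I-\mathcal G),\qquad b=We_1.$$
The matrix $G_{q,t}$ appears only in row block $(q,t)$ of $I-\mathcal G$. Under seed $q$, each group's data are thus unaffected by the links of chain $q$ that have the opposite parity.

*Conditioning.* We have $\mathbb E\|I-\mathcal G\|_F^2\le2d$. Each column of $(I-\mathcal G)^{-1}$ has at most $1+RL\le d$ nonzero blocks, each of expected squared norm one. Hence $\mathbb E\|(I-\mathcal G)^{-1}\|_F^2\le d^2$. Finally, $\|v_q\|^2$ is a product of $L$ independent $\chi_w^2/w$ variables, so $\mathbb E\|v_q\|^{-2}=(w/(w-2))^L\le4$, using $w\ge2L$.

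By Markov's inequality, except with probability $2/d+5/d^2<1/6$,
$$\|I-\mathcal G\|\le d,\qquad\|(I-\mathcal G)^{-1}\|\le d^2,\qquad\|v_q\|\ge1/d,\tag{8}$$
where $q$ is the seed drawn. The first two bounds place the singular values of $A$ in $[d^{-23},1]$. On inputs outside its promise, extend the protocol arbitrarily within its budget. The system is consistent, so with probability at least $1/2$ both (8) and $\|A\hat x-b\|\le1/4$ hold.

*Decoding.* On that event, $x=d^{-21}\hat x$ satisfies $(I-\mathcal G)x=\theta e_1+\zeta$, with $|\theta-1|\le1/4$ and $\|\zeta\|\le d^{-20}/4$. Hence
$$\|x_{q,L}-\theta v_q\|\le d^{-18}/4,\qquad \|\theta v_q\|\ge3/(4d).$$
The unit vectors along $x_{q,L}$ and $v_q$ are therefore within distance $d^{-17}$.

Fix the seed, the coins and all other chains so that this still happens with probability at least $1/2$. The two groups now run a protocol as in Lemma 5. That lemma gives
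$$I(u_L;\Pi)\le e\,w(\log w+2)\le 6w\log d.$$
On the other hand, a spherical cap of radius $d^{-17}$ has measure at most $d^{-17(w-1)}$. Since $w\ge4$, Fano's inequality gives
$$I(u_L;\Pi)\ge\tfrac{17}2(w-1)\log d-\log2>6w\log d.$$
This is a contradiction. ∎

### A.2. Proof of Proposition 2

We use three standard facts. See Vershynin (2018) for (F1) and (F3), and Meckes (2019, Theorem 5.17) for (F2).

- **(F1)** Let $S$ be $\sqrt{n/m}$ times $m$ rows of a Haar orthogonal matrix, or an $m\times n$ matrix with independent $\mathcal N(0,1/m)$ entries. For fixed $U$ with $d$ orthonormal columns and $0<\gamma<1$, the singular values of $SU$ lie in $[1-\gamma,1+\gamma]$ except with probability $2e^{Cd-c\gamma^2m}$. This is the Johnson–Lindenstrauss lemma combined with a net.
- **(F2)** On a product of copies of $SO(p)$, $p\ge3$, with Haar measure and the $\ell_2$-sum of Frobenius metrics, a centered $\Lambda$-Lipschitz function has subgaussian norm at most $C\Lambda/\sqrt p$.
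- **(F3)** If a continuous process has increments of subgaussian norm at most $\sigma\varrho(s,t)$, then $\mathbb E\sup_t|X_t-X_{t_0}|\le C\sigma\int_0^\infty\sqrt{\log\mathcal N(\tau)}\,d\tau$. Here $\mathcal N(\tau)$ is the covering number in the metric $\varrho$.

*Proof.* Draw the $Q^q$ independently from Haar measure. Let $\mathcal I=\sqrt{m/n}\,[1-\delta/5,\,1+\delta/5]$. For $n\times d$ matrices $Y^q$ with row blocks $Y^q_i$, define
$$\phi(Y^1,\dots,Y^R)=\Big(\sum_{q,i,j}\operatorname{dist}\big(\sigma_j(Y^q_i),\mathcal I\big)^2\Big)^{1/2}.$$
By Mirsky's inequality, $\phi$ is 1-Lipschitz in the Frobenius norm. Put $X_U=\phi(Q^1U,\dots,Q^RU)$, which depends only on the range of $U$. Each eigenvalue counted in the proposition contributes at least $\delta^2m/(25n)$ to $X_U^2$. It therefore suffices to show that $\sup_UX_U\le C\sqrt d$ with positive probability.

Give the set of subspaces the metric $\varrho(U,U')=\|UU^\top-U'U'^\top\|$, the sine of the largest principal angle $\vartheta$. Given two subspaces, choose bases with $U^\top U'$ diagonal and nonnegative. Put $V=(U+U')/2$ and $Z=(U-U')/2$. Then $V$ has rank $d$, $V^\top Z=0$, and $\|Z\|=\sin(\vartheta/2)\le\varrho(U,U')$.

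Let the $O^q$ be independent Haar elements of the copy of $SO(n-d)$ that fixes the range of $V$ pointwise. Replacing $Q^q$ by $Q^qO^q$ does not change its law. Thus $X_U-X_{U'}$ has the law of
$$\phi\big((Q^qV+Q^qO^qZ)_q\big)-\phi\big((Q^qV-Q^qO^qZ)_q\big).$$
Condition on the $Q^q$. Since $n-d>d$, the matrices $O^qZ$ and $-O^qZ$ have the same law, so this difference is centered. It is also $2\|Z\|$-Lipschitz in $(O^q)_q$. By (F2), $X_U-X_{U'}$ has subgaussian norm at most $C\varrho(U,U')/\sqrt n$.

The metric space has diameter at most one. Since $\varrho(U,U')\le2\|U-U'\|$, a volume argument in the operator norm gives $\mathcal N(\tau)\le(C/\tau)^{nd}$ for $\tau\le1$. By (F3), for any fixed $U_0$,
$$\mathbb E\sup_U|X_U-X_{U_0}|\le C\sqrt d.$$
By (F1) and a union bound over at most $nR$ blocks, $X_{U_0}=0$ with probability at least $3/4$ when $C_0$ is large. Markov's inequality now gives $\sup_UX_U\le4C\sqrt d$ with probability at least $1/2$. ∎

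### A.3. Proof of Theorem 3

*Proof of (b).* Take $R=\lceil C_0Nd/(\eta\delta^2)\rceil$. For $C$ large we have $R\le2n/\eta$, so Proposition 2 applies. Use the row blocks of $Q^q$ as the $q$th decomposition. Each unstable seed contributes at least one to the total defect, which is at most $C_0Nd/\delta^2\le\eta R$. ∎

*Proof of (a).* Put $M_q=N(S_1^q)^\top S_1^q-I$. Say that a subspace *spoils* $q$ if the compression of $M_q$ to it has norm above $\delta$. Enlarging the subspace preserves this property. By hypothesis, a subspace of dimension at most $d$ spoils at most $\eta R\le R/10$ seeds.

Let $\Pi_q$ be the projection onto the row space of $S_1^q$. The average of the $\Pi_q$ has trace at most $m$. Hence there is a unit vector $u$ for which the numbers $p_q=\|\Pi_qu\|^2$ have average at most $m/n$. Call $q$ *light* if $p_q\le3m/(2n)$, which is at most $15/16$. By Markov's inequality, at least $R/3$ seeds are light.

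Suppose $q$ is light and is not spoiled by the span of $u$. Then $y=(M_q+I)u$ lies in the range of $\Pi_q$ and satisfies $\langle y,u\rangle\ge1/2$. Thus
$$\|M_qu\|^2=1-p_q+\|y-\Pi_qu\|^2\ge1-p_q+\frac{(\frac12-p_q)_+^2}{p_q}\ge\frac{1-p_q}{4p_q}\ge\frac n{96m}.$$

Let $J_0=n/(2\cdot10^4\,m\delta^2)$ and $J=\max\{1,\lfloor J_0\rfloor\}$. We claim that for any batch of at most $J$ such seeds, there is a vector $v$ such that $\operatorname{span}(u,v)$ spoils at least three fifths of the batch.

If $J_0<1$, the batch is a single seed, and we take $v\neq0$ in $\ker S_1^q$. Otherwise, let $a_q=M_qu/\|M_qu\|$ and $v=\sum_q\gamma_qa_q$, where the sum runs over the batch and the $\gamma_q$ are independent standard Gaussians. Then $\|v\|^2\le2J$ with probability at least $1/2$. Each $\langle v,a_q\rangle$ is a centered Gaussian of variance at least one, so it has modulus below $1/10$ with probability at most $0.08$. With probability at least $0.8$, this happens for at most two fifths of the batch. Some $v$ has both properties. For the remaining seeds,
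$$|\langle v,M_qu\rangle|>\tfrac1{100}\sqrt{n/m}\ge\delta\sqrt{2J}\ge\delta\|v\|,$$
which proves the claim.

Start from $\operatorname{span}(u)$ and add one vector at a time. While the dimension is at most $d$, more than $R/5$ light seeds remain unspoiled. If $J\ge R/5$, one step would spoil at least $3R/25>R/10$ seeds, which is impossible. So $J<R/5$, and each of $d-1$ steps can spoil at least $3J/5$ new seeds. Therefore
$$\eta R\ge\tfrac35(d-1)J\ge c\,\frac{nd}{m\delta^2}.\qquad∎$$

### A.4. Proof of Theorem 4

*Proof.* Constants depend on $N$ and $\alpha$, and in particular $\beta=O(1)$. Since $n\ge Cd$ and $R\le d$, Proposition 2 applies with block size $m_0$. We first analyze exact messages and then round them.

*The good event.* For every $A$, the defects of $\sqrt{n/m_0}\,Q_{\rm sh}U$ sum over the seeds to at most $2C_0\beta d$. By Markov's inequality, the drawn seed has defect at most $k$ with probability at least $0.9$.

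The row space of $P$ has dimension at most $Nk$ and does not depend on $\Omega$. By (F1), with probability at least $0.9$,
$$\tfrac12PP^\top\preceq P\Omega\Omega^\top P^\top\preceq\tfrac32PP^\top.\tag{9}$$
Also $\mathbb E\|\Omega\|_F^2=d$, so $\|\Omega\|^2\le10d$ with probability at least $0.9$. All three events hold with probability at least $0.7$, and we assume them from now on.

*The objective.* On a subspace of codimension at most $k$,
$$\|S_iAx\|^2\le\|Ax\|^2\le\beta\|Q_{\rm sh}Ax\|^2\le\beta\,x^\top Hx.$$
By the Courant–Fischer theorem, $\|F_i\|^2\le\beta$. Hence $\|D\|\le N\beta$ and $\|g\|^2\le N\beta$.

For $z=(y,u)\in\ker E$ and $x=H^{-1/2}y$,
$$z^\top Dz=\|Fy\|^2+\|Py\|^2=\|Ax\|^2.\tag{10}$$
This quantity is at least $\|u\|^2$. It is also at least $\|y\|^2/2$, because $H\preceq2A^\top A$. Thus $z^\top Dz\ge\|z\|^2/3$ on $\ker E$.

*The constraints.* We have $EE^\top=I+PP^\top$, so (9) gives $\frac12EE^\top\preceq K\preceq\frac32EE^\top$. Thus $\frac23I\preceq\hat E\hat E^\top\preceq2I$. We use only that $\hat E$ has full row rank with singular values in $[1/2,2]$.

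*The iteration.* The matrix $M$ is symmetric and $\|M\|\le N\beta+2$. To bound its inverse, suppose $M(z,\lambda)=(a,a')$ has norm at most one. Write $z=z_0+z_1$, with $z_0\in\ker E$ and $z_1\perp\ker E$. From $\hat Ez_1=a'$ we get $\|z_1\|\le2$. Taking the inner product of $Dz+\hat E^\top\lambda=a$ with $z_0$ gives
$$\tfrac13\|z_0\|^2\le z_0^\top Dz_0=z_0^\top(a-Dz_1)\le(1+2N\beta)\|z_0\|.$$
Finally, $\|\lambda\|\le2\|a-Dz\|=O(1)$. So $M$ is invertible and $\|M^{-1}\|=O(1)$.

The solution $\xi^*=(z^*,\lambda^*)$ of $M\xi=(g,0)$ has norm $O(1)$, and $z^*$ solves (3). Step 3 multiplies $\xi-\xi^*$ by $I-\mu M^2$, whose norm is at most $1-c$. After $C\log(d/\varepsilon)$ iterations, $\|z-z^*\|\le c'\varepsilon/\sqrt d$, where $c'$ can be made as small as we wish by increasing $C$.

*The correction.* Step 4 applies $\Psi=I-\bar\Omega(E\bar\Omega)^\top K^{-1}E$. Since $K=(E\bar\Omega)(E\bar\Omega)^\top$, we have $E\Psi=0$, and clearly $\Psi z^*=z^*$. The matrix $K^{-1/2}E\bar\Omega$ has orthonormal rows, so
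$$\|\Psi\|\le1+\|\bar\Omega\|\,\|\hat E\|=O(\sqrt d).$$
Applying (10) to $\Psi(z-z^*)\in\ker E$ gives
$$\|A(\hat x-x^*)\|\le\sqrt{N\beta}\,\|\Psi\|\,\|z-z^*\|\le\varepsilon/2.$$

*Communication.* Step 2 sends $Nk\ell+O(d)=O(d^2/R^2+d)$ numbers. Each iteration takes two rounds and $O(d)$ numbers. Step 4 and the output take one round and $O(d)$ numbers each.

*Rounding.* We have $\|H^{-1/2}\|\le\kappa$ and $\|P\|\le\kappa$, and the iterates have norm $O(1)$. Every broadcast number is therefore bounded by a polynomial in $d\kappa$. Off the good event, clip the messages to this range. Round each number to a multiple of $\nu=(d\kappa/\varepsilon)^{-C}$. This has three effects.

1. Rounding $P\Omega$ changes $K\succeq I$ by at most $\nu\operatorname{poly}(d\kappa)$ in norm. The singular values of $\hat E$ remain in $[1/2,2]$. Its kernel is unchanged, and hence so is $z^*$.
2. Rounding the other messages adds an error of at most $\nu\operatorname{poly}(d\kappa)$ to each step of a contraction. The accumulated error has the same form.
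3. Step 4 and the output multiply a bounded number of matrices of norm $\operatorname{poly}(d\kappa)$, and the only perturbed matrix they invert is $K\succeq I$. So $\hat x$ is within $\nu\operatorname{poly}(d\kappa)$ of the result of applying the exact correction to the computed $z$.

Since $\|A\|\le1$, these effects add at most $\varepsilon/2$ to the error when $C$ is large. Each number then takes $O(\log(d\kappa/\varepsilon))$ bits. ∎
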